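\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fj}{\mathfrak j}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fr}{\mathfrak r}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\err}{err}

\title[Payoffs and finitely many It\^o signature terms]{Sharp thresholds for representing payoffs by finitely many It\^o signature terms}
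\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benth, Harang and Straum price derivatives under the hypothesis that the payoff is a function of finitely many terms of a non-geometric (It\^o) signature. We find the exact level at which this hypothesis first fails for polynomial payoffs, on canonically time-augmented $p$-rough paths with $2<p<3$. Every Stratonovich signature term of level below $9$ for one asset, below $7$ for two assets, and below $6$ for three or more, is a polynomial in the It\^o signature. At each of these levels there is a term that no truncation of the It\^o signature determines, even almost surely in a stochastic volatility model. The double average $\iint_{s<t}X_s^4X_t^3\dd s\dd t$ fails in the same way. For every polynomial payoff violating the hypothesis, the best uniform error from level $N$ on a fixed compact set lies between $\exp(-C\log^4N)$ and $C/N$.
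\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many derivatives in commodity and energy markets are settled on averages of prices, on products of prices and volumes, or on combinations of the two. Such quantities are polynomials of the price path $X$, and their natural coordinates are the iterated integrals of $(t,X_t)$. With Stratonovich integration these integrals form a signature $\bS$, and each such polynomial is a linear functional of $\bS$. Trading gains, however, are It\^o integrals. The corresponding signature $\bI$ belongs to a non-geometric rough path in the sense of Lyons \cite{Ly} and does not satisfy the shuffle identity.

Benth, Harang and Straum \cite[Theorem 3.3]{BHS} showed that polynomials in $\bI$ still approximate all continuous functionals on compact sets. Their pricing method uses a stronger assumption \cite[Hypothesis 3.5]{BHS}, namely that the payoff is exactly of the form
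\begin{equation}\label{eq:hyp}
F=f\big(\la\pi_1,\bI\ra,\dots,\la\pi_m,\bI\ra\big)
\end{equation}
for some function $f$ and finitely many weighted words $\pi_i$. A fixed set of signature terms then serves at every accuracy. They verify \eqref{eq:hyp} for Asian, spread and quanto options, and motivate it by payoffs built from finitely many averages and products. We ask how far it extends within this class.

For Brownian motion the quadratic variation is a multiple of time, so $\bI$ and $\bS$ carry the same linear information at each truncation level, see e.g.\ \cite[Appendix A.1]{HSSWZ}. In general the conversion involves iterated integrals against the quadratic variation. The existing theory handles them by enlarging the alphabet \cite{LV,HK,BC,BFT}. In particular, Ceylan, Kwossek and Pr\"omel \cite{CKP} obtain linear universality for $2<p<3$ by adding the brackets as new components. These results do not say whether the new components are needed when $f$ may be nonlinear. One might expect that they are not, since the terminal bracket is a quadratic polynomial in $\bI$, and the full signature $\bI$ determines the rough path.

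\subsection{Main ideas and contribution}

We work with $2<p<3$ and the canonical time augmentation of \cite[Section 2.4]{BHS}. For $d$ assets put
\[
n_1=9,\qquad n_2=7,\qquad n_d=6\quad(d\ge3).
\]
We prove the following about payoffs $F=\la\pi,\bS\ra$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item All payoffs of level below $n_d$, and all payoffs of degree at most five in the prices, satisfy \eqref{eq:hyp} with a polynomial $f$. An explicit word of length $n_d$ violates \eqref{eq:hyp} for every choice of $f$ and $\pi_i$ (Theorem \ref{thm:threshold}).
\item If \eqref{eq:hyp} fails, then on a fixed compact set every function of the first $N$ levels of $\bI$ has uniform error at least $\exp(-C\log^4N)$, while $C/N$ is attainable (Theorem \ref{thm:gap}).
\item If \eqref{eq:hyp} fails, then it also fails as an almost sure identity, for Borel $f$, in an explicit martingale model with bounded stochastic volatility (Theorem \ref{thm:model}).
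\item Among homogeneous payoffs of level $n$, those satisfying \eqref{eq:hyp} form a subspace of exponentially small relative dimension (Corollary \ref{cor:few}).
\end{enumerate}

The obstruction is an identity in the tensor algebra. For letters $x,y,z$,
\begin{multline}\label{eq:intro}
[x,[x,[[x,y],[x,z]]]]=[[x^2,xy+yx],[x,z]]\\
-2[[x^2,y],[x^2,z]]+[[x,y],[x^2,xz+zx]].
\end{multline}
The left side is produced by moving the prices alone, whereas each term on the right needs a movement of the brackets. The It\^o signature cannot tell the two sides apart. This resembles Groenewold's obstruction to quantization \cite{Gr}, where commutators cancel at top order and leave a remainder.

To turn such an identity into a pair of paths we adapt two known ideas. We raise the order of cancellation by composing dilated copies, as in the splitting methods of Suzuki and Yoshida \cite{Su,Yo}. We then remove negative times with the words of Dud\'ik and Schulman \cite{DS}.

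\subsection{Organization of the paper}

Section \ref{sec:basics} lifts both signatures to one nilpotent group. Section \ref{sec:approx} characterizes \eqref{eq:hyp} and proves the error bounds, and Section \ref{sec:threshold} computes the thresholds. Section \ref{sec:model} treats stochastic prices. Section \ref{sec:exotic} applies the results to specific contracts, and Section \ref{sec:concl} states what remains open.

\subsection{Notation}

We fix $T>0$, $d\ge1$ and $p\in(2,3)$. The letter $\mathbf 0$ stands for time and $\mathbf 1,\dots,\mathbf d$ for the prices. The corresponding basis vectors are $e_0,\dots,e_d$, and $V=\operatorname{span}(e_1,\dots,e_d)$. In the tensor algebra $\cT=T(\RR^{d+1})$ we write products by juxtaposition and put $[a,b]=ab-ba$. The truncation at level $N$ is $\cT^N$, and $L\subset\cT$ is the free Lie algebra on $e_0,\dots,e_d$. We identify $\Sym^2V=\operatorname{span}\{v^2:v\in V\}\subset\cT$ with the symmetric matrices. The \emph{level} of a word is its length, and its \emph{price degree} is its number of letters other than $\mathbf 0$. For a weighted word we take the maximum over its words. All paths start at zero.

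\section{Basics of signatures, brackets and payoffs}\label{sec:basics}

\subsection{The two signatures}

Let $(X,\mathbb X)$ be a $p$-rough path over $V$, not necessarily geometric. Its bracket $Q_t=X_t\otimes X_t-2\Sym(\mathbb X_{0,t})$ has finite $p/2$-variation. Replacing $\mathbb X_{s,t}$ by $\mathbb X_{s,t}+\frac12(Q_t-Q_s)$ gives a weakly geometric rough path \cite{FH}. We add time to both rough paths using Young cross integrals, and call their signatures over $[0,T]$ respectively $\bI$ and $\bS$. For the It\^o lift of a continuous martingale these are the iterated It\^o and Stratonovich integrals of $(t,X_t)$, see \cite{LY,CKP}.

\begin{defn}
A \textbf{polynomial payoff} is a functional $F=\la\pi,\bS\ra$ with $\pi$ a weighted word. Its level and price degree are those of $\pi$. It is \textbf{representable} if there are $N$ and a function $f$ such that $F=f(\bI^{\le N})$ on all $p$-rough paths.
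\end{defn}

Since $f$ is arbitrary, representability is the same as \eqref{eq:hyp}.

\subsection{A common lift}

Let $\ff$ be the free Lie algebra over the vector space $E=\RR e_0\oplus V\oplus\Sym^2V$. Generators from $\Sym^2V$ are called \emph{bracket letters} and have level and price degree two. We define Lie algebra morphisms
\[
\iota,\sigma:\ff\longrightarrow\cT .
\]
On $E$, the map $\iota$ is the inclusion. The map $\sigma$ is the inclusion on $\RR e_0\oplus V$ and zero on $\Sym^2V$. Both preserve the degree in each of $e_0,\dots,e_d$.

Let $G_N=\exp(\ff/\ff_{>N})$ be the nilpotent group obtained by discarding levels above $N$. Then $\iota$ and $\sigma$ induce group morphisms from $G_N$ to the units of $\cT^N$. The coefficient of $e_0$ in $\log g$ defines a homomorphism $\tau:G_N\to\RR$. We put $\Sigma_N=\{\tau=T\}$, which is a hyperplane in exponential coordinates. The dilation $\delta_\lambda$ multiplies level $l$ by $\lambda^l$.

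\begin{defn}
A \textbf{polygon} $w$ is a finite sequence of durations $t_i>0$ and velocities $u_i=e_0+v_i-\frac12q_i$, with $v_i\in V$ and $q_i\in\Sym^2V$. Its endpoint is $Z(w)=\prod_i\exp(t_iu_i)\in G_N$. A velocity is \textbf{admissible} if $|v_i|\le1$ and $0\le q_i\le\mathrm{Id}$. The endpoints of polygons with admissible velocities, including the empty polygon, form a semigroup $P_N$.
\end{defn}

A polygon gives piecewise linear paths $X$ and $Q$ with slopes $v_i$ and $q_i$, and hence the rough path
\begin{equation}\label{eq:lift}
\mathbb X_{s,t}=\int_s^t(X_r-X_s)\otimes\mathrm dX_r-\tfrac12(Q_t-Q_s).
\end{equation}

\begin{lem}\label{lem:polygons}
The following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $w$ has total duration $T$, then $\iota(Z(w))=\bI^{\le N}$ and $\sigma(Z(w))=\bS^{\le N}$.
\item Every $g\in G_N$ is a finite product $\prod\exp(t_iu_i)$ with $t_i\in[-1,1]$ and $u_i$ admissible.
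\item $\delta_\lambda P_N\subset P_N$ for $0<\lambda\le1$.
\item A polynomial vanishing on $P_N\cap\Sigma_N$ vanishes on $\Sigma_N$.
\end{enumerate}
\end{lem}

\begin{proof}
The solution of $\mathrm dY_t=Y_t(e_0\dd t+\mathrm dX_t-\frac12\mathrm dQ_t)$ with $Y_s=1$ is multiplicative in $(s,t)$. Its first two levels are the time augmentation of \eqref{eq:lift}, and its level $l$ is $O(|t-s|^{l/2})$. By uniqueness in Lyons' extension theorem it is the signature. The same holds with $Q=0$, and (i) follows.

The admissible velocities span $E$, so their one-parameter subgroups generate the connected group $G_N$. This is (ii). Statement (iii) follows from $\delta_\lambda(e_0+v-\frac12q)=\lambda(e_0+v-\frac12\lambda q)$.

For (iv), write $g\in\Sigma_N$ as in (ii), so that $\sum t_i=T$. The given polynomial, evaluated at $\prod\exp(s_iu_i)$, is a polynomial in $(s_i)$. It vanishes on the simplex $s_i>0$, $\sum s_i=T$, hence on the whole hyperplane $\sum s_i=T$.
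\end{proof}

\subsection{Relations}

Put $\fk=\ker\iota$ and $\fr=\sigma(\fk)$. We call the elements of $\fr$ \emph{relations}. They form an ideal of $L$, graded by the degree in each letter. Now $\ff$ is the direct sum of $\ker\sigma$ and the subalgebra without bracket letters, on which $\iota=\sigma$. Therefore
\begin{equation}\label{eq:rj}
\fr=L\cap\fj,\qquad\text{where }\fj=\iota(\ker\sigma)
\end{equation}
is the Lie ideal of $\iota(\ff)$ generated by $\Sym^2V$.

For a payoff $F=\la\pi,\bS\ra$ of level $n\le N$, put $\Phi(g)=\la\pi,\sigma(g)\ra$ on $G_N$. For $k\in\fk$,
\[
\partial_k\Phi(g):=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\Phi(\exp(sk)g)=\la\pi,\sigma(k)\sigma(g)\ra .
\]
Both functions depend only on the image of $g$ in $G_n$.

\begin{defn}
The payoff $F$ is \textbf{invariant} if $\la\pi,r\,\sigma(g)\ra=0$ for all $r\in\fr$ and $g\in\Sigma_n$.
\end{defn}

The fibres of $\iota$ in $G_N$ are the cosets $\exp(\fk)g$. In exponential coordinates they are the affine spaces $\log g+\fk$, and $\tau$ is constant on each. Thus, for any $N\ge n$, the payoff is invariant if and only if $\Phi$ is constant on every fibre of $\iota$ in $\Sigma_N$.

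\section{Functional approximation with truncated signatures}\label{sec:approx}

Let $\cK$ be the set of rough paths \eqref{eq:lift} on $[0,T]$ with $X$ and $Q$ Lipschitz, $|\dot X|\le1$ and $0\le\dot Q\le\mathrm{Id}$. Since $p>2$, it is compact in $p$-variation by the Arzel\`a--Ascoli theorem and interpolation. Define
\[
\err_N(F)=\inf_f\ \sup_{\cK}\big|F-f(\bI^{\le N})\big|,
\]
where the infimum is over all functions $f$. To bound this from below we need two paths in $\cK$ with the same $\bI^{\le N}$ and different payoffs.

\subsection{Two cancellation lemmas}

The first lemma will double the number of vanishing levels at polynomial cost.

\begin{lem}\label{lem:power}
Let $m\ge1$ and $\lambda_0=(8m)^{-2}$. There are $\lambda_i,\mu_i\in(0,1)$, $1\le i\le2m-1$, such that
\[
\sum_{i=1}^{2m-1}(\lambda_i^l-\mu_i^l)=
\begin{cases}0,&1\le l<m,\\-\lambda_0^l,&m\le l<2m.\end{cases}
\]
\end{lem}

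\begin{proof}
Put $\mu_i=i/(2m)$, $a(z)=\prod_i(1-\mu_iz)$ and $h(z)=\sum_{l=m}^{2m-1}\lambda_0^lz^l/l$. Let $b$ be the truncation of $a(1+h)$ at degree $2m-1$. The absolute values of the coefficients of $b-a$ sum to at most $2^{2m-1}\lambda_0^m<(4m)^{1-2m}$.

At the $2m$ points $x=(2i+1)/(4m)$, $0\le i<2m$, the polynomial $x^{2m-1}a(1/x)=\prod_i(x-\mu_i)$ alternates in sign and has modulus at least $(4m)^{1-2m}$. So the monic polynomial $x^{2m-1}b(1/x)$ also alternates there, and it has $2m-1$ roots $\lambda_i\in(0,1)$. Thus $b(z)=\prod_{i\ge1}(1-\lambda_iz)$. Comparing coefficients in $\log b\equiv\log a+h\pmod{z^{2m}}$ gives the claim.
\end{proof}

The second lemma lets us avoid running time or the bracket backwards. It follows from the construction in \cite{DS} of distinct words with equal subword counts. We include the argument in the form we need.

\begin{lem}\label{lem:ore}
For $N\ge2$ there is $K_N\le\exp(C\log^2N)$, with $C$ absolute, with the following property. For all $u,v\in G_N$ there are products $u',v'$ of at most $K_N$ factors from $\{u,v\}$ such that $uu'=vv'$.
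\end{lem}

\begin{proof}
Suppose that $U\ne W$ are words of equal length in the symbols $u,v$, and that the logarithm of $h=UW^{-1}\in G_N$ has only levels $\ge m$. For $m=1$ we can take $U=u$ and $W=v$.

Let $K=16m^3$. For $A\subset\{0,\dots,K-1\}$, let $W_A$ consist of $K$ blocks, block $i$ being $U$ if $i\in A$ and $W$ otherwise. Then $W_AW^{-K}=\prod_{i\in A}W^ihW^{-i}$. Modulo levels $\ge2m$, the logarithm of this product is
\[
\sum_{i\in A}\exp(i\ad\log W)\log h,
\]
which depends only on the sums $\sum_{i\in A}i^l$ for $0\le l<m$. Together these sums take at most $(2K)^{m^2}<2^K$ values. Hence two distinct words $W_A$, $W_{A'}$ satisfy our assumption with $2m$ in place of $m$.

After $O(\log N)$ steps we have distinct words of the same length, at most $\exp(C\log^2N)$, that agree in $G_N$. Once their common prefix is cancelled, one begins with $u$ and the other with $v$.
\end{proof}

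\subsection{Exact representation or slow approximation}

\begin{thm}\label{thm:gap}
Let $F$ be a polynomial payoff of level $n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $F$ is invariant, there is a polynomial $f$ such that $F=f(\bI^{\le n})$ on all $p$-rough paths.
\item If $F$ is not invariant, there is $C=C(F,d,T)$ such that
\[
\exp(-C\log^4N)\le\err_N(F)\le C/N\qquad\text{for all }N\ge2.
\]
\end{enumerate}
In particular, $F$ is representable if and only if it is invariant.
\end{thm}

\begin{proof}
(i) Choose a linear map $\rho:\cT^n\to\ff/\ff_{>n}$ with $\iota\rho\iota=\iota$. For $g\in\Sigma_n$, the point $\exp(\rho\log\iota(g))$ lies in the same fibre as $g$. Hence $\Phi(g)=f(\iota(g))$ for the polynomial
\[
f(y)=\la\pi,\exp(\sigma\rho\log y)\ra .
\]
By Lemma \ref{lem:polygons}(i), this proves the claim for polygons.

Now fix $p'\in(p,3)$. A weakly geometric $p$-rough path is a $p'$-variation limit of lifted piecewise linear paths, and a bracket is a $p'/2$-variation limit of piecewise linear paths. Time augmentation and Lyons' extension are continuous in $p'$-variation \cite{FV,Ly}. So the identity passes to all $p$-rough paths.

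\smallskip
(ii) We begin with the lower bound. Since $\err_N$ is non-increasing, we may assume $N\ge n$. No constant below depends on $N$.

Let $j\le n$ be the largest level containing some $k\in\fk$ for which $\partial_k\Phi$ is not identically zero on $\Sigma_n$, and fix such a $k$. By maximality, $\Phi|_{\Sigma_N}$ is invariant under left multiplication by $\exp(\fk_{>j})$. By Lemma \ref{lem:polygons}(iv) there is an admissible polygon $w$ of duration $T$ with $c_0:=|\partial_k\Phi(Z(w))|>0$.

\emph{Step 1: an element with trivial It\^o signature.} Consider products $g\in G_N$ of $M$ factors as in Lemma \ref{lem:polygons}(ii) such that, for some $c\in(0,1]$ and $m>j$,
\begin{equation}\label{eq:state}
g\text{ projects to }\exp(ck)\in G_j,\qquad\log\iota(g)\text{ has only levels}\ge m.
\end{equation}
Applying that lemma to $\exp(k)\in G_j$ gives such a product with $c=1$, $m=j+1$ and $M$ independent of $N$. Given \eqref{eq:state}, take the numbers from Lemma \ref{lem:power} and put
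\[
g'=(\delta_{\lambda_0}g)\prod_{i=1}^{2m-1}(\delta_{\lambda_i}g)(\delta_{\mu_i}g)^{-1}.
\]
This product has $(4m-1)M$ factors of the same kind. Since $j<m$, it projects to $\exp(c\lambda_0^jk)$. In the Baker--Campbell--Hausdorff formula for $\log\iota(g')$, all commutators have level at least $2m$. So for $m\le l<2m$, the level $l$ of $\log\iota(g')$ is that of $\log\iota(g)$ multiplied by $\lambda_0^l+\sum_i(\lambda_i^l-\mu_i^l)=0$. Thus $g'$ satisfies \eqref{eq:state} with $c\lambda_0^j$ and $2m$.

We repeat this $O(\log N)$ times, until $m>N$. The result satisfies
\[
\iota(g)=1,\qquad\log g\in ck+\fk_{>j},\qquad M+c^{-1}\le\exp(C\log^2N).
\]

\emph{Step 2: writing it as a fraction.} For $a,b\in P_N$, call $ab^{-1}$ a fraction of size $\max(\tau(a),\tau(b))$. Each factor of $g$ is a fraction of size at most one. Given fractions $a_1b_1^{-1}$ and $a_2b_2^{-1}$ of size at most $R$, Lemma \ref{lem:ore} gives $u',v'\in P_N$ with $b_1u'=a_2v'$ and $\tau(u'),\tau(v')\le K_NR$. Then
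\[
a_1b_1^{-1}a_2b_2^{-1}=(a_1u')(b_2v')^{-1}
\]
has size at most $(K_N+1)R$. Multiplying neighbouring factors in $\lceil\log_2M\rceil$ rounds, we obtain $g=ab^{-1}$ of size at most
\[
R_N:=(K_N+1)^{\lceil\log_2M\rceil}\le\exp(C\log^4N).
\]
Since $\iota(g)=1$, we have $\tau(a)=\tau(b)$.

\emph{Step 3: two paths in $\cK$.} Let $0<\varepsilon<\min(1,T)$ and $\lambda=\varepsilon/R_N$. Then $\delta_\lambda a$ and $\delta_\lambda b$ are endpoints of admissible polygons of a common duration $t\le\varepsilon$. Let $w'$ be $w$ stopped at time $T-t$, and put
\[
h_1=(\delta_\lambda a)Z(w'),\qquad h_2=(\delta_\lambda b)Z(w').
\]
These are endpoints of paths in $\cK$. Moreover $h_1=(\delta_\lambda g)h_2$, so the two paths have the same $\bI^{\le N}$. As $\fk_{>j}$ is an ideal, $\delta_\lambda g\in\exp(\fk_{>j})\exp(c\lambda^jk)$. Therefore
\[
\Phi(h_1)-\Phi(h_2)=\int_0^{c\lambda^j}\partial_k\Phi(\exp(sk)h_2)\dd s .
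\]
In the fixed group $G_n$, endpoints of admissible polygons of duration at most $\varepsilon$ tend to $1$ uniformly as $\varepsilon\to0$. Since also $c\lambda^j\le\varepsilon$, the image of $\exp(sk)h_2$ in $G_n$ tends to $Z(w)$, uniformly in $N$ and $s$. For a small $\varepsilon$ independent of $N$, the integrand thus has constant sign and modulus at least $c_0/2$. It follows that
\[
\err_N(F)\ge\tfrac12|\Phi(h_1)-\Phi(h_2)|\ge\tfrac14c_0\,c\,(\varepsilon/R_N)^j\ge\exp(-C\log^4N).
\]

\emph{Step 4: the upper bound.} Take two elements of $\cK$ with the same $\bI^{\le N}$, and let $Y=X-X'$ be the difference of their price paths. The word $\mathbf i$ followed by $l$ zeros gives the coordinate $\int_0^T(T-t)^l\dd X^i_t/l!$. Hence $Y_T=0$, and $Y$ is orthogonal to all polynomials of degree at most $N-2$. By Jackson's theorem one such polynomial $P$ has $\|Y-P\|_\infty\le C/N$. From $\int|Y|^2=\int Y\cdot(Y-P)$ we get $\|Y\|_{L^2}\le C/N$.

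By Duhamel's formula, $\bS-\bS'=\int_0^T\bS_{0,t}\dd Y_t\,\bS'_{t,T}$. Up to level $n$, the factors $\bS_{0,t}$ and $\bS'_{t,T}$ are Lipschitz in $t$, uniformly on $\cK$. Integration by parts shows that the two payoffs differ by at most $C\|Y\|_{L^1}\le C/N$. It remains to let $f$ select one value of $F$ on each level set of $\bI^{\le N}$ in $\cK$.
\end{proof}

\begin{rem}
For a polynomial payoff of level $n$, allowing words longer than $n$ or irregular functions $f$ in \eqref{eq:hyp} gains nothing. When \eqref{eq:hyp} fails, the truncation level needed for accuracy $\epsilon$ on $\cK$ grows faster than every power of $\log(1/\epsilon)$, although $\bS^{\le n}$ gives the payoff exactly.
\end{rem}

\section{The exact range of the payoff hypothesis}\label{sec:threshold}

By Theorem \ref{thm:gap}, we must locate the first nonzero relations.

\subsection{Explicit relations}

Put $x=e_1$, $Du=xu-ux$ and $Ju=xu+ux$. The operators $D$ and $J$ commute, and $DJ=\ad(x^2)$. For a polynomial $R(\xi,\eta,\phi,\psi)$ we define $R\cdot[y,z]$ by linear extension of
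\[
\xi^a\eta^b\phi^c\psi^e\cdot[y,z]=[D^aJ^cy,D^bJ^ez].
\]
For letters $y,z\ne x$, we encode the word $x^ayx^bzx^c$ by the monomial $\alpha^a\beta^b\gamma^c$. If $y\ne z$, the words of $R\cdot[y,z]$ in which $y$ precedes $z$ then have code
\begin{equation}\label{eq:code}
R(\alpha-\beta,\ \beta-\gamma,\ \alpha+\beta,\ \beta+\gamma).
\end{equation}
These arguments parametrize the hyperplane $\phi-\psi=\xi+\eta$. The opposite order of $y,z$ gives the hyperplane $\psi-\phi=\xi+\eta$. On both we have $(\xi+\eta)^2=(\phi-\psi)^2$. Substituting arbitrary $u,v\in\cT$ for the letters, we obtain
\begin{equation}\label{eq:identity}
D^2[u,v]=[J^2u,v]-2[Ju,Jv]+[u,J^2v].
\end{equation}
The case $u=Dy$, $v=Dz$ is \eqref{eq:intro}.

\begin{lem}\label{lem:exist}
If $u,v\in DV+D^2L$, then $D^2[u,v]$ is a relation.
\end{lem}

\begin{proof}
For $u=Dy$ with $y\in V$ we have $Ju=[x^2,y]$ and $J^2u=[x^2,xy+yx]$. For $u=D^2\ell$ with $\ell\in L$ we have $Ju=[x^2,D\ell]$ and $J^2u=[x^2,[x^2,\ell]]$. All four elements lie in $\fj$. So the right side of \eqref{eq:identity} lies in $\fj$, and \eqref{eq:rj} applies.
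\end{proof}

\subsection{Absence of shorter relations}

We first note a parity constraint. Let $\theta$ be minus the anti-automorphism of $\cT$ that sends each $e_i$ to $-e_i$. It is a Lie automorphism which fixes the $e_i$ and negates $\Sym^2V$. Hence, if $k\in\fk$, the part of $k$ with an even number of bracket letters also lies in $\fk$, and it has the same image under $\sigma$. Consequently every relation $r$ of price degree at most seven satisfies
\begin{equation}\label{eq:parity}
r+\iota(k_2)=0,\qquad\text{where $k_2\in\ff$ has exactly two bracket letters.}
\end{equation}
In particular there are no nonzero relations of price degree at most three.

\begin{lem}\label{lem:three}
Let $d\ge3$, $y=e_2$ and $z=e_3$. Let $r$ be a relation in $x,y,z$ of multidegree $(m,1,1)$, with $2\le m\le4$. If $m\le3$ then $r=0$. If $m=4$ then $r$ is a multiple of $D^2[Dy,Dz]$.
\end{lem}

\begin{proof}
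By the Jacobi identity, this multidegree of $\ff$ is spanned by elements $[Uy^*,U'z^*]$ and $U(yz+zy)$. Here $U,U'$ are products of $\ad x$ and $\ad(x^2)$, $y^*\in\{y,Jy\}$ and $z^*\in\{z,Jz\}$. Thus $r=P\cdot[y,z]$ and
\[
\iota(k_2)=(A\xi\phi^2+B\phi\psi+C\eta\psi^2)\cdot[y,z]+cD^{m-1}J(yz+zy),
\]
with $P,A,B,C\in\RR[\xi,\eta]$, $P$ homogeneous of degree $m$, and $c\in\RR$. We use the independent variables $\xi=\alpha-\beta$, $\eta=\beta-\gamma$ and $\zeta=\alpha+\gamma$. Then \eqref{eq:code} and \eqref{eq:parity} give
\[
P+A\xi(\zeta+\eta)^2+B(\zeta+\eta)(\zeta-\xi)+C\eta(\zeta-\xi)^2+c(\xi+\eta)^{m-1}\zeta=0 .
\]
The coefficients of $\zeta^2$, $\zeta$ and $1$ yield in turn
\[
B=-A\xi-C\eta,\qquad A\xi-C\eta=-c(\xi+\eta)^{m-2},\qquad P=-\xi\eta(\xi+\eta)(A+C).
\]
For $m=2$ the last equation forces $P=0$. For $m\ge3$, setting $\eta=-\xi$ in the middle equation shows that $\xi+\eta$ divides $A+C$. So $\xi\eta(\xi+\eta)^2$ divides $P$, which proves the lemma.
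\end{proof}

\begin{lem}\label{lem:five}
There is no nonzero relation of price degree at most five. For $d=2$ there is no nonzero relation of level six.
\end{lem}

\begin{proof}
We begin with relations that do not contain $e_0$. In each level $n$ they form a $GL(V)$-module. Let $\Gamma$ be the algebra morphism from $\cT$ to the quaternions that sends $x=e_1$, $y=e_2$, $z=e_3$ to $\mathsf i,\mathsf j,\mathsf k$ and all other letters to zero. It maps $\Sym^2V$ into the centre $\RR$. By \eqref{eq:parity}, $\Gamma$ therefore vanishes on all relations of price degree at most seven.

\emph{Levels $n=4,5$.} Relations persist when $V$ is enlarged, so we may assume $d\ge3$. By \eqref{eq:parity}, each irreducible constituent of our module occurs in $\Sym^2V\otimes\Sym^2V\otimes V^{\otimes(n-4)}$. By Pieri's rule its highest weight $\nu$ has at most $n-2$ rows. If $\nu_1\ge n-2$, then $\nu$ dominates $(n-2,1,1)$, so the constituent contains a nonzero vector of that weight. Lemma \ref{lem:three} excludes this.

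Only $n=5$ and $\nu=(2,2,1)$ remain. This weight has multiplicity one in level five of the free Lie algebra, whose decomposition is $(4,1)+(3,2)+(3,1,1)+(2,2,1)+(2,1,1,1)$, see \cite{Th} and \cite[Chapter 8]{Re}. Consider
\[
\sum_{(a,b,c)}[[[x,y],a],[b,c]],
\]
summed over the cyclic permutations of $(x,y,z)$. It is the image of $(x\wedge y)\otimes(x\wedge y\wedge z)$ under an equivariant map, and $\Gamma$ sends it to $-32\mathsf k$. So it is the highest weight vector in question, and it is not a relation.

\emph{Level six for $d=2$.} Suppose there is a nonzero relation of multidegree $(4,2)$ in $x,y$. Substituting $y+z$ for $y$ and taking the part of multidegree $(4,1,1)$ gives a nonzero relation symmetric in $y,z$. This contradicts Lemma \ref{lem:three}, because $D^2[Dy,Dz]$ is antisymmetric.

The only irreducible polynomial $GL_2$-module of degree six without the weight $(4,2)$ is $(3,3)$. By Witt's formula, the multidegrees $(3,3)$ and $(4,2)$ of the free Lie algebra have dimensions $3$ and $2$, so this module occurs once. The element $[[x,[x,y]],[y,[x,y]]]$ is $SL_2$-invariant, and $\Gamma$ sends it to $32\mathsf k$. So it spans that module and is not a relation.

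\emph{Relations containing $e_0$.} Let $r=\sigma(k)$, where $k\in\fk$ is homogeneous of level $n$ and price degree $m\in\{4,5\}$. By the Jacobi identity, $k$ is a Lie polynomial in the elements $(\ad e_0)^iv$ and $(\ad e_0)^iq$, with $v\in V$, $q\in\Sym^2V$ and $0\le i\le n$. Let $V'\subset\cT$ be the span of the $(\ad e_0)^iv$. The subalgebra it generates is free over $V'$, because the leading words $e_0^ie_l$, $l\ge1$, form a prefix code. By the Leibniz rule, $\iota((\ad e_0)^iq)\in\Sym^2V'$.

By \eqref{eq:rj}, $r$ is therefore a relation of level $m$ over $V'$ with no time letter. Hence $r=0$. This proves the first statement. It also completes the second, since a word of level six containing $e_0$ has price degree at most five.
\end{proof}

\begin{lem}\label{lem:scalar}
Let $d=1$. There is no nonzero relation with at most one time letter. The relations with exactly two time letters are the elements
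\[
\xi^2\eta^2(\xi+\eta)^2\kappa(\xi,\eta)\cdot[e_0,e_0],\qquad\kappa\text{ an antisymmetric polynomial}.
\]
\end{lem}

\begin{proof}
Without time letters, $L$ contains only multiples of $x$. With one time letter, $L$ is spanned by the $D^ae_0$, and $\fj$ by certain $D^aJ^be_0$ with $b\ge1$. These spans meet trivially, since $\alpha-\beta$ and $\alpha+\beta$ are algebraically independent.

Let $k\in\fk$ have two time letters. It is a combination of elements $[Ue_0,U'e_0]$, with $U,U'$ products of $\ad x$ and $\ad(x^2)$. Hence
\[
\iota(k)=R\cdot[e_0,e_0],\qquad\sigma(k)=R(\xi,\eta,0,0)\cdot[e_0,e_0]
\]
for some $R\in\RR[\xi,\eta,\xi\phi,\eta\psi]$. We may take $R$ antisymmetric under $(\xi,\phi)\leftrightarrow(\eta,\psi)$. The code of $\iota(k)$ is then twice \eqref{eq:code}. So $R$ vanishes on $\phi-\psi=\xi+\eta$, and by antisymmetry on $\psi-\phi=\xi+\eta$. Thus
\[
R=\big((\xi+\eta)^2-(\phi-\psi)^2\big)R'.
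\]
Give $\phi$ weight $1$, $\xi$ weight $-1$, and the other variables weight $0$. Top weights add under multiplication. The top weight of $R$ is at most $0$ and that of the first factor is $2$. So every monomial of $R'$ has weight at most $-2$ and is divisible by $\xi^2$. In the same way $\eta^2$ divides $R'$. Setting $\phi=\psi=0$ gives the stated form. Conversely, all these elements are relations by Lemma \ref{lem:exist}.
\end{proof}

\subsection{The thresholds}

\begin{thm}\label{thm:threshold}
Let $2<p<3$, and let $n_1=9$, $n_2=7$ and $n_d=6$ for $d\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $F$ be a polynomial payoff of level $n$. If $n<n_d$, or if $F$ has price degree at most five, then $F$ is a polynomial in $\bI^{\le n}$ on all $p$-rough paths.
\item The following payoffs of level $n_d$ are not representable:
\begin{gather*}
\la\mathbf{111110110},\bS\ra\quad(d=1),\qquad\la\mathbf{1112110},\bS\ra\quad(d=2),\\
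\la\mathbf{111213},\bS\ra\quad(d\ge3).
\end{gather*}
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:five}, every word occurring in a relation has price degree at least six, and for $d\ge2$ it has level at least $n_d$. For $d=1$, a multihomogeneous relation of level at most eight has at most two time letters. It vanishes by Lemma \ref{lem:scalar}, because a nonzero antisymmetric $\kappa$ has degree at least one. So under either assumption in (i), no word of $\pi$ occurs in any product $r\sigma(g)$. The payoff is invariant, and Theorem \ref{thm:gap}(i) applies.

For (ii), Lemma \ref{lem:exist} provides the following relations of level $n_d$:
\[
r_1=D^2[D^3e_0,D^2e_0],\quad r_2=D^2[De_2,D^2e_0],\quad r_d=D^2[De_2,De_3]\ \ (d\ge3).
\]
The three words in (ii) have codes $\alpha^5\beta^2$, $\alpha^3\beta^2$ and $\alpha^3\beta$. At $\gamma=0$, the corresponding codes of the three relations are
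\[
\alpha^2(\alpha-\beta)^2\beta^2(\alpha-2\beta),\qquad\alpha^2(\alpha-\beta)\beta^2,\qquad\alpha^2(\alpha-\beta)\beta .
\]
Hence $\la\pi,r_d\,\sigma(g)\ra=\la\pi,r_d\ra=1$ in each case. The payoff is not invariant, and Theorem \ref{thm:gap}(ii) applies.
\end{proof}

Above the threshold, representable payoffs become rare.

\begin{cor}\label{cor:few}
The weighted words $\pi\in(\RR^{d+1})^{\otimes n}$ for which $\la\pi,\bS\ra$ is representable form the annihilator $H_n$ of the two-sided ideal $\cT\fr\cT$ in level $n$. Moreover,
\[
\frac{\dim H_n}{(d+1)^n}\le\big(1-(d+1)^{-n_d}\big)^{\lfloor n/n_d\rfloor}.
\]
\end{cor}

\begin{proof}
For homogeneous $\pi$ and $r$, the polynomial $g\mapsto\la\pi,r\sigma(g)\ra$ is homogeneous under dilations. If it vanishes on $\Sigma_n$, it vanishes on $\{\tau>0\}$, and so on $G_n$. Differentiating products $\prod_l\exp(t_le_{i_l})$ shows that $\sigma(G_n)$ spans $\cT^n$. Thus invariance means that $\pi$ annihilates $\fr\cT$. This space equals $\cT\fr\cT$, because $[e_i,\fr]\subset\fr$.

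Write $n=qn_d+s$ with $0\le s<n_d$. Placing $r_d$ in each of $q$ consecutive blocks gives $H_n\subset(r_d^\perp)^{\otimes q}\otimes(\RR^{d+1})^{\otimes s}$, and the bound follows.
\end{proof}

\section{Stochastic market prices}\label{sec:model}

The paths used in Section \ref{sec:approx} are Lipschitz but carry a bracket, so they are not sample paths of an It\^o process. We now show that representation also fails in a martingale model. Let $W$ be a standard Brownian motion in $\RR^d$, and $B$ an independent standard Brownian motion in the space of symmetric matrices. The matrix function $a(z)=(\mathrm{Id}+e^{-z})^{-1}$ is a diffeomorphism from that space onto $\{0<a<\mathrm{Id}\}$. Consider
\begin{equation}\label{eq:model}
\mathrm dX_t=a(B_t)^{1/2}\dd W_t,\qquad X_0=0 .
\end{equation}

\begin{thm}\label{thm:model}
Let $\bI$ be the It\^o signature of $(t,X_t)$ in the model \eqref{eq:model}. A polynomial payoff $F$ satisfies $F=f(\bI^{\le N})$ almost surely, for some $N$ and some Borel function $f$, if and only if it is representable.
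\end{thm}

\begin{proof}
If $F$ is representable, Theorem \ref{thm:gap} gives a polynomial $f$. For the converse we may assume that $N$ is at least the level of $F$. Let $g_t\in G_N$ solve the Stratonovich equation
\[
\mathrm dg_t=g_t\circ\big(e_0\dd t+\mathrm dX_t-\tfrac12a(B_t)\dd t\big),\qquad g_0=1 .
\]
Then $\sigma(g_T)=\bS^{\le N}$, and the It\^o--Stratonovich correction gives $\iota(g_T)=\bI^{\le N}$.

We claim that $g_T$ has a density on $\Sigma_N$. Let $b$ be a further independent scalar Brownian motion. The pair $(\exp(b_te_0)g_t,B_t)$ is a non-explosive diffusion. Identifying elements of $\ff$ with left-invariant vector fields, its drift is $Y_0=e_0-\frac12a(z)$. Its diffusion fields are the $a(z)^{1/2}e_i$, the coordinate fields $\partial_z$, and the right-invariant field $Y'$ of $e_0$.

Let $\mathcal M$ be the module, over the smooth functions, generated by the diffusion fields and all iterated Lie brackets of them and $Y_0$. It contains $V$, as $a^{1/2}$ is invertible. It contains $\Sym^2V$, as $[\partial_z,Y_0]=-\frac12\partial_za$ and $a$ is a diffeomorphism. Hence $Y_0-e_0\in\mathcal M$, and $\mathcal M$ is stable under $\ad e_0$. It therefore contains the ideal generated by $V\oplus\Sym^2V$, which spans $\ker\mathrm d\tau$. Since $Y'\tau=1$, the module spans the tangent space at every point.

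By H\"ormander's theorem \cite{Ho}, this spanning condition implies that $\exp(b_Te_0)g_T$ has a density on $G_N$. The map $(s,g)\mapsto\exp(se_0)g$ is a diffeomorphism $\RR\times\Sigma_N\to G_N$, so the claim follows.

The set $\{g\in\Sigma_N:\Phi(g)=f(\iota(g))\}$ thus has positive Lebesgue measure in exponential coordinates. Fix a nonzero direction $k\in\fk/\fk_{>N}$. On each line with this direction, $\iota$ is constant and $\Phi$ is a polynomial. By Fubini's theorem, a family of lines of positive measure meets our set in infinitely many points, and $\Phi$ is constant on each of them. The derivative of $\Phi$ along these lines is a polynomial vanishing on a set of positive measure, so it vanishes on $\Sigma_N$. Hence $\Phi$ is constant on the fibres of $\iota$ in $\Sigma_N$. The payoff is invariant, and therefore representable.
\end{proof}

\begin{rem}
Polynomial payoffs are square integrable in this model. So a non-representable $F$ has $\mathbb E[\operatorname{Var}(F\mid\bI^{\le N})]>0$ for every $N$. No claim written on finitely many It\^o signature terms replicates it. We prove no rate for this residual variance.
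\end{rem}

\section{Applications to exotic derivatives}\label{sec:exotic}

\begin{ex}[The quality factor]
In \cite[Section 5.1]{BHS}, the quality factor of a renewable power plant is expressed through the signature under the assumption that production and price form a geometric rough path. The assumption is used for the revenue $\int_0^TX^1_tX^2_t\dd t$. This payoff has price degree two, so the assumption can be dropped. Explicitly, $\la\mathbf{102},\bI\ra=\int_0^TX^1_t(X^2_T-X^2_t)\dd t$, whence
\[
\int_0^TX^1_tX^2_t\dd t=\la\mathbf 2,\bI\ra\la\mathbf{10},\bI\ra-\la\mathbf{102},\bI\ra .
\]
By Theorem \ref{thm:threshold}, the hypothesis \eqref{eq:hyp} likewise holds for any function of finitely many iterated time averages, each of total degree at most five in the prices.
\end{ex}

For a single asset and two nested averages, the answer is complete in every degree.

\begin{prop}[Double averages]\label{prop:double}
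Let $d=1$ and let $a,b\ge0$ be integers. The payoff
\[
F_{a,b}=\int_0^T\!\!\int_0^tX_s^aX_t^b\dd s\dd t
\]
is representable if and only if $a=b$, or $\min(a,b)\le1$, or $a+b\le6$.
\end{prop}

\begin{proof}
In the variables $\xi=\alpha-\beta$, $\eta=\beta-\gamma$ and $\gamma$, the part of $\bS$ with two time letters has code
\[
\int_0^T\!\!\int_0^t\exp(\xi X_s+\eta X_t+\gamma X_T)\dd s\dd t .
\]
So $F_{a,b}=\la\pi,\bS\ra$, where $\pi$ extracts $a!\,b!$ times the coefficient of $\xi^a\eta^b\gamma^0$. By Lemma \ref{lem:scalar}, only relations with exactly two time letters contribute to $\la\pi,r\sigma(g)\ra$. The time-free part of $\sigma(g)$ multiplies their code by $e^{c\gamma}$ for some $c$, which does not change that coefficient. Hence $F_{a,b}$ is invariant exactly when $\xi^a\eta^b$ has coefficient zero in $\xi^2\eta^2(\xi+\eta)^2\kappa$ for every antisymmetric $\kappa$.

This is so in the three listed cases, by antisymmetry, divisibility and degree respectively. Otherwise we may assume $a>b\ge2$ and $a+b\ge7$. If $a-b\ge3$, then $\kappa=(\xi\eta)^{b-2}(\xi^{a-b-2}-\eta^{a-b-2})$ gives the coefficient $1$. If $a-b\le2$, then $b\ge3$, and $\kappa=(\xi\eta)^{b-3}(\xi^{a-b}-\eta^{a-b})$ gives the coefficient $a-b$.
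\end{proof}

\begin{ex}
The payoff $F_{4,3}$ contains no stochastic integral and is continuous in the uniform norm of $X$. Nevertheless, in the model \eqref{eq:model} it is not determined by any truncation of the It\^o signature. In contrast, $F_{4,2}$, $F_{4,4}$ and $F_{100,1}$ are polynomials in the It\^o signature, with coefficients that do not depend on the model.
\end{ex}

\section{Conclusion}\label{sec:concl}

For $2<p<3$, the payoff hypothesis of \cite{BHS} holds for all polynomial payoffs below level $9$, $7$ or $6$, according to the number of assets, and these levels cannot be raised. Where it fails, the universal approximation theorem of \cite{BHS} still applies. Its error on $\cK$, however, cannot decay like $\exp(-N^\epsilon)$ for any $\epsilon>0$. Adding the brackets as components, as in \cite{CKP}, therefore supplies information that no nonlinear function of a truncated It\^o signature recovers.

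Two quantitative questions remain open. We do not know whether the lower bound $\exp(-C\log^4N)$ can be replaced by a negative power of $N$. We also do not know the exponential growth rate of $\dim H_n$, beyond the fact that it is smaller than $d+1$.

\end{document}
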